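\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\sumk}{\sum_{i=1}^k}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of asymptotic normality for homogeneity tests\\ with sparse binomial data from many groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park (2017) proposed two tests for the equality of many binomial proportions and showed that they are asymptotically standard normal under the null hypothesis. We give a short proof of this theorem under weaker assumptions. One counting lemma about a single binomial sample replaces the five lemmas of the original proof, and the only central limit theorem used is Lyapunov's. The same lemma gives Park's companion theorem under alternatives. We also correct a coefficient in his variance formula, which matters when the groups are small.
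\\
\noindent {\bf keywords}: Central limit theorem; homogeneity test; sparse binomial data; $U$-statistic
\end{abstract}

\section{Introduction}
Before event rates from several studies are pooled in a meta-analysis, one usually asks whether the studies share a common rate. The chi-square test of Cochran (1954) can miss its nominal level when studies are numerous and events are rare. For this situation Park (2017) introduced a bias-corrected sum of squares $T$ and two standardized versions of it, $T_{new1}$ and $T_{new2}$. His main result, Theorem 2 of that paper, states that both are asymptotically standard normal under homogeneity. His Theorem 3 gives the limit of $T$ under alternatives. The proofs rest on five lemmas, which provide binomial moments, an exact variance formula, two-sided bounds for that formula, moment bounds up to order eight, and the consistency of the variance estimators, treated one power of the success probability at a time.

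Closely related statistics appear elsewhere. Up to scale, $T$ is the unweighted statistic of Akritas and Papadatos (2004) for heteroscedastic analysis of variance, applied to binary responses. The idea of reducing such a statistic to independent within-group quadratic forms goes back at least to their projection method. Park and Gauran (2018) carried Park's moment calculations over to risk differences. Cai, Ke and Turner (2023) studied a multinomial version of $T$ with other variance estimators, by splitting it into four uncorrelated terms and applying the martingale central limit theorem. Kania, Wasserman and Balakrishnan (2025) used Kravchuk polynomials in a minimax study of homogeneity testing. The variable $U$ below is a multiple of the second of these polynomials.

In this paper we prove both of Park's theorems from one lemma. We finish with the theorems of Lyapunov and Slutsky, as he does, but three observations remove nearly all the preparation. First, the part of the bias correction that involves the total sample size is negligible by its mean alone, so its variance and covariances need no exact evaluation. Second, the rest of the correction cancels the diagonal of each squared sum. This leaves a sum of orthogonal terms, whose variance can be read off. Third, the quartic polynomial in the variance estimators is the proportion of quadruples of trials that show two successes followed by two failures. Its variance is therefore bounded by counting overlaps, in the manner of Hoeffding (1948).

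Section 2 defines the tests, states the results and checks that they contain Park's. Section 3 has some closing comments, and the proofs are in the Appendix.

\section{Testing homogeneity with sparse binomial data}
We work with a triangular array. For each $k$, the counts $X_i\sim Binomial(n_i,\pi_i)$, $1\le i\le k$, are independent, and $n_i\ge2$ and $\pi_i\in(0,1)$ may depend on $k$. Limits are taken as $k\to\infty$, and $C$ denotes an absolute constant that may change from line to line.

\subsection{The Tests}
The null hypothesis is $H_0:\pi_1=\cdots=\pi_k=\pi$, with $\pi$ unknown. Put
\[
N=\sumk n_i,\quad w_i=\frac{n_i}{N},\quad \hat\pi_i=\frac{X_i}{n_i},\quad
\hat\pi=\sumk w_i\hat\pi_i,\quad \bar\pi=\sumk w_i\pi_i,\quad \theta_i=\pi_i(1-\pi_i).
\]
For a count $X=\xi_1+\cdots+\xi_n$ of successes in $n$ trials, let
\[
s=\frac{X(n-X)}{n(n-1)},\qquad
q=\frac{X(X-1)(n-X)(n-X-1)}{n(n-1)(n-2)(n-3)}.
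\]
These are the averages of $\xi_a(1-\xi_b)$ and of $\xi_a\xi_b(1-\xi_c)(1-\xi_d)$ over ordered tuples of distinct indices. Write $s_i,q_i$ for their values in group $i$, and $s_*,q_*$ for their values in the pooled sample of size $N$. Park's statistics are
\begin{gather}
T=\sumk n_i(\hat\pi_i-\hat\pi)^2-\sumk(1-w_i)s_i,\qquad
T_{new1}=\frac{T}{\sqrt{\hat\cV_1}},\qquad T_{new2}=\frac{T}{\sqrt{\hat\cV_{1*}}},\nonumber\\
\hat\cV_1=\sumk\cA_{1i}q_i+\frac1N\sumk w_is_i,\qquad
\hat\cV_{1*}=q_*\sumk\cA_{1i}+\frac{s_*}{N},\label{eq:V}
\end{gather}
where, with $d_i=(1-w_i)n_i/(n_i-1)$,
\[
\cA_{1i}=2-\frac6{n_i}-\frac{d_i^2}{n_i}+\frac{8d_i^2}{n_i^2}-\frac{6d_i^2}{n_i^3}+12d_i\frac{n_i-1}{n_i^2}.
\]
Since $0\le d_i\le2$, we have
\begin{equation}
|\cA_{1i}-2|\le C/n_i,\label{eq:A}
\end{equation}
and the proofs use nothing else about these coefficients.

Park writes (\ref{eq:V}) in terms of the unbiased estimators $\hat\eta_l=\binom Xl/\binom nl$ of $\pi^l$. Multiplying out the two products above gives $s=\hat\eta_1-\hat\eta_2$ and $q=\hat\eta_2-2\hat\eta_3+\hat\eta_4$, so the two forms agree. In either form, $\hat\cV_1$ is defined only if all $n_i\ge4$, which we assume whenever it is used. A test statistic is set to zero if its variance estimate is not positive.

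\subsection{Asymptotic Null Distribution}
Let
\[
S_i=X_i-n_i\pi_i,\qquad U_i=\frac{S_i^2}{n_i}-s_i,\qquad \delta_i=\pi_i-\bar\pi,\qquad \Delta=\sumk n_i\delta_i^2 .
\]
We have $\sum_i n_i(\hat\pi_i-\hat\pi)^2=\sum_i n_i(\hat\pi_i-\bar\pi)^2-N(\hat\pi-\bar\pi)^2$ and $\hat\pi_i-\bar\pi=S_i/n_i+\delta_i$. Hence, whether or not $H_0$ holds,
\begin{equation}
T-\Delta=\underbrace{\sumk(U_i+2\delta_iS_i)}_{W}
+\underbrace{\sumk w_is_i}_{R_1}-\underbrace{N(\hat\pi-\bar\pi)^2}_{R_2}.\label{eq:dec}
\end{equation}
The summands of $W$ are independent. Both remainders are nonnegative with mean $\sum_iw_i\theta_i$, because $Es_i=\theta_i$ and $\Var(\hat\pi)=N^{-2}\sum_in_i\theta_i$. Therefore
\begin{equation}
E|R_1-R_2|\le2\max_i\theta_i.\label{eq:rem}
\end{equation}
All that remains is a statement about one binomial sample.

\begin{lemma}\label{lem}
Let $X\sim Binomial(n,\pi)$ with $n\ge2$, and put $\theta=\pi(1-\pi)$, $S=X-n\pi$ and $U=S^2/n-s$.
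\begin{enumerate}
\item $EU=E(US)=0$, \ $EU^2=\dfrac{2n}{n-1}\theta^2$, \ and \ $EU^4\le C\Bigl(\theta^4+\dfrac{\theta^2}{n^2}\Bigr)$.
\item If $n\ge4$, then $Eq=\theta^2$ and $\Var(q)\le C\Bigl(\dfrac{\theta^3}{n}+\dfrac{\theta^2}{n^2}\Bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{app:lem}.
\end{proof}

\begin{theorem}\label{thm:null}
Assume $H_0$, put $\theta=\pi(1-\pi)$, and suppose that
\[
\text{\rm(a)}\quad \frac1k\sumk\frac1{n_i}\to0,\qquad\qquad
\text{\rm(b)}\quad \frac1{k^2\theta^2}\sumk\frac1{n_i^2}\to0 .
\]
Then $T_{new1}$ and $T_{new2}$ converge in distribution to $N(0,1)$. If $\cA_{1i}$ is replaced by $2n_i/(n_i-1)$ in (\ref{eq:V}), then {\rm(b)} alone suffices.
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{app:null}.
\end{proof}

Theorem 2 of Park (2017) assumes $\sum_in_i^{-1}=o(k\theta^3)$ together with the conditions of his Lemma 5. The first assumption alone gives (a), since $\theta<1$. It also gives (b), since $n_i^{-2}\le n_i^{-1}$ and $k\theta^3\le k^2\theta^2$. Thus Theorem \ref{thm:null} contains his theorem, for exactly his statistics.

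\begin{remark}
When all $n_i=n$, condition {\rm(b)} reads $kn^2\theta^2\to\infty$, and it is necessary for the normal limit of $T_{new1}$. By symmetry take $\pi\le1/2$. If $kn^2\pi^2$ is bounded along a subsequence, then $P(\max_iX_i\le1)\ge(1-n^2\pi^2/2)^k$ stays away from zero along it. On this event, with $x=\sum_iX_i$, we have $T=x(1-x)/N$ and $\hat\cV_1=x/N^2$. So $T_{new1}$ lies in the closed countable set $\{(1-x)\sqrt x:x=0,1,\ldots\}$, which rules out a normal limit.
\end{remark}

\subsection{Asymptotic Distribution under Alternatives}
For general $\pi_1,\ldots,\pi_k$, put
\[
M=\sumk\theta_i^2,\qquad D=\sumk n_i\delta_i^2\theta_i,\qquad
r=\Bigl\{\sumk\Bigl(\theta_i^4+\frac{\theta_i^2}{n_i^2}\Bigr)\Bigr\}^{1/2},\qquad
m=\max_i\delta_i^2(n_i\theta_i+1).
\]
By Lemma \ref{lem},
\begin{equation}
\sigma^2=\Var(W)=\sumk\frac{2n_i}{n_i-1}\theta_i^2+4D\ \ge\ 2(M+D).\label{eq:sigma}
\end{equation}
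Park standardizes $T-\Delta$ by the standard deviation of $T_1=T+R_2$.

\begin{theorem}\label{thm:alt}
If $r=o(M)$ and $m=o(M+D)$, then $\Var(T_1)/\sigma^2\to1$ and
\[
\frac{T-\Delta}{\sqrt{\Var(T_1)}}\to N(0,1)\quad\text{in distribution.}
\]
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{app:alt}.
\end{proof}

With $\cV_1=\sum_i\cA_{1i}\theta_i^2+N^{-2}\sum_in_i\theta_i$, the assumptions of Theorem 3 of Park (2017) are
\[
\text{(i) }\min_i|\delta_i|\ge\frac{1+\epsilon}N,\quad
\text{(ii) }\sumk\Bigl(\theta_i^4+\frac{\theta_i}{n_i}\Bigr)=o(B^2),\quad
\text{(iii) }m=o(\cV_1+D),
\]
where $\epsilon>0$ and $B=\sum_i\theta_i^4+N^{-3}\sum_i\theta_i$. They imply ours. Indeed, $N^{-2}\sum_in_i\theta_i=\sum_iw_i^2\theta_i/n_i\le r$, so both $B$ and $\cV_1$ are $O(M+r)$. The left side of (ii) is at least $r^2$. Hence (ii) gives $r=o(M+r)$, that is, $r=o(M)$, and it would do so with $\cV_1$ in place of $B$. Then (iii) gives $m=o(M+D)$. Condition (i) is not needed.

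\begin{remark}\label{rem:var}
In Theorem \ref{thm:alt}, $\Var(T_1)$ is the actual variance. The expression printed for it in equation (9) of Park (2017) needs a correction. The identity $n_is_i=n_i\theta_i+(1-2\pi_i)S_i-U_i$ gives
\[
T_1-ET_1=\sumk\Bigl\{\Bigl(1-\frac1N\Bigr)U_i+\Bigl(2\delta_i+\frac{1-2\pi_i}{N}\Bigr)S_i\Bigr\}.
\]
By Lemma \ref{lem}, his equation (9) is therefore correct once $\cA_{1i}$ is replaced by
\[
\Bigl(1-\frac1N\Bigr)^2\frac{2n_i}{n_i-1}-\frac{4n_i}{N^2}=\cA_{1i}-e_i,
\qquad e_i=\frac{(1-w_i)^2(3n_i-2)}{(n_i-1)^2}.
\]
The discrepancy comes from his formula for $\Var\{\hat\pi_i(1-\hat\pi_i)\}$, which appears correctly in Lemma 1 of Park and Gauran (2018). Under the assumptions of Theorem \ref{thm:alt}, the printed expression also yields a standard normal limit if and only if $\sum_ie_i\theta_i^2=o(\sigma^2)$. This holds, for example, if $\min_in_i\to\infty$, but it does not follow from {\rm(i)--(iii)}. For even $k\ge4$, take $n_i=4$ and $\pi_i=1/2+(-1)^i/k$. Then {\rm(i)--(iii)} hold, $\cA_{1i}\to34/9$ and $e_i\to10/9$, so the printed expression leads to the limit $N(0,12/17)$. Theorem \ref{thm:null} is unaffected, since it is proved for the coefficients as printed.
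\end{remark}

\section{Concluding Remarks}
The asymptotic normality of Park's tests follows from the identity (\ref{eq:dec}) and two short counts. The argument needs no balance among the sample sizes and no bound keeping the proportions away from one. It also shows that the simple coefficient $2n_i/(n_i-1)$ makes both tests asymptotically valid for bounded sample sizes whenever $k\theta^2\to\infty$. We have not considered Park's separate results on the modified Cochran test or on the comparison of powers.

\appendix
\section*{Appendix}
We use Lyapunov's theorem in the following form (Billingsley (1995), Theorem 27.3). For each $k$, let $W_1,\ldots,W_k$ be independent with mean zero and total variance $\sigma^2>0$. If $\sum_iEW_i^4=o(\sigma^4)$, then $\sum_iW_i/\sigma\to N(0,1)$ in distribution. We also use the elementary inequality
\begin{equation}
2\theta^3/n\le\theta^4+\theta^2/n^2.\label{eq:amgm}
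\end{equation}

\section{Proof of Lemma \ref{lem}}\label{app:lem}
Write $X=\xi_1+\cdots+\xi_n$ with independent $Bernoulli(\pi)$ summands, and put $Y_a=\xi_a-\pi$.
\begin{enumerate}
\item Since $s$ is the sample variance of the $\xi_a$, we have $(n-1)s=\sum_aY_a^2-S^2/n$. Thus
\[
U=\frac{S^2-\sum_aY_a^2}{n-1}=\frac2{n-1}\sum_{a<b}Y_aY_b .
\]
The products $Y_aY_b$ have mean zero and variance $\theta^2$, and they are orthogonal to each other and to every $Y_c$. This gives the three equalities.

Now expand $(\sum_{a<b}Y_aY_b)^4$. A term has mean zero unless each of its indices occurs at least twice, in which case it has $v\in\{2,3,4\}$ distinct indices. There are at most $4^8n^v$ such terms. Each has mean at most $\theta^v$ in absolute value, because $E|Y_a|^j\le\theta$ for $j\ge2$. Hence $EU^4\le Cn^{-4}\sum_{v=2}^4(n\theta)^v$, and (\ref{eq:amgm}) absorbs the middle term.

\item The statistic $q$ is an average of the indicators $\xi_a\xi_b(1-\xi_c)(1-\xi_d)$, each of mean $\theta^2$. So $Eq=\theta^2$, and $\Var(q)$ is the average covariance over all pairs of quadruples. Disjoint quadruples have covariance zero. A fraction at most $C/n$ of the pairs share exactly one index. For these, the second indicator requires a success and a failure outside the first quadruple, so the product of the indicators has mean at most $\theta^3$. A fraction at most $C/n^2$ of the pairs share two or more indices, and for these the product has mean at most $\theta^2$. Each covariance is at most the mean of the product, which gives the bound. \qed
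\end{enumerate}

\section{Proof of Theorem \ref{thm:null}}\label{app:null}
Under $H_0$ we have $\Delta=0$, and $W=\sum_iU_i$ has variance $\sigma^2=\theta^2\sum_i2n_i/(n_i-1)\ge2k\theta^2$. By (b),
\begin{equation}
\sumk\Bigl(\theta^4+\frac{\theta^2}{n_i^2}\Bigr)=o(k^2\theta^4).\label{eq:key}
\end{equation}
So part 1 of Lemma \ref{lem} and Lyapunov's theorem give $W/\sigma\to N(0,1)$. By (\ref{eq:rem}), $E|T-W|\le2\theta=o(\sigma)$. Hence $T/\sigma\to N(0,1)$.

We turn to the estimators (\ref{eq:V}). Jensen's inequality gives $(k\theta)^{-2}\sum_in_i^{-2}\ge k/(N\theta)^2$, so (b) forces $N\theta\to\infty$. Apply part 2 of Lemma \ref{lem} to each group and to the pooled count, which is $Binomial(N,\pi)$. Since the $\cA_{1i}$ are bounded, (\ref{eq:amgm}) and (\ref{eq:key}) yield
\[
\Var\Bigl(\sumk\cA_{1i}q_i\Bigr)=o(k^2\theta^4),\qquad\text{while}\qquad
\Var\Bigl(\frac{q_*}{\theta^2}\Bigr)\le\frac C{N\theta}+\frac C{(N\theta)^2}\to0 .
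\]
The last term of each estimator is nonnegative with mean $\theta/N=o(\theta^2)$. By the inequalities of Chebyshev and Markov, both estimators therefore equal
\[
\theta^2\sumk\cA_{1i}+o_p(k\theta^2).
\]
By (\ref{eq:A}) and (a), the leading term differs from $\sigma^2$ by at most $C\theta^2\sum_in_i^{-1}=o(k\theta^2)$. With the coefficients $2n_i/(n_i-1)$ it equals $\sigma^2$, and (a) is not used. In both cases the estimators are $\sigma^2(1+o_p(1))$, and Slutsky's theorem completes the proof. \qed

\section{Proof of Theorem \ref{thm:alt}}\label{app:alt}
Since $S_i$ is a sum of $n_i$ independent centered Bernoulli variables, $ES_i^4\le3n_i^2\theta_i^2+n_i\theta_i$. With Lemma \ref{lem} and (\ref{eq:sigma}), this gives
\[
\sumk E(U_i+2\delta_iS_i)^4\le C(r^2+mD)=o(\sigma^4).
\]
Thus $W/\sigma\to N(0,1)$. By (\ref{eq:rem}), $E|R_1-R_2|\le2\sqrt r=o(\sigma)$, so $(T-\Delta)/\sigma\to N(0,1)$.

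Finally, $s_i=S_i^2/n_i-U_i$ gives $Es_i^2\le C(\theta_i^2+\theta_i/n_i)\le Cr$. Hence $\Var(R_1)\le\sum_iw_i^2Es_i^2\le Cr=o(\sigma^2)$. As $T_1=\Delta+W+R_1$, the triangle inequality in $L^2$ shows that $\Var(T_1)/\sigma^2\to1$. \qed

\begin{thebibliography}{9}
\bibitem{AP} Akritas, M. G. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. {\it Journal of the American Statistical Association}, 99, 368--382.
\bibitem{Bil} Billingsley, P. (1995). {\it Probability and Measure}, 3rd edition. Wiley, New York.
\bibitem{CKT} Cai, T. T., Ke, Z. T. and Turner, P. (2023). Testing high-dimensional multinomials with applications to text analysis. arXiv:2301.01381.
\bibitem{Coc} Cochran, W. G. (1954). Some methods for strengthening the common $\chi^2$ tests. {\it Biometrics}, 10, 417--451.
\bibitem{Hoe} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Annals of Mathematical Statistics}, 19, 293--325.
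\bibitem{KWB} Kania, L., Wasserman, L. and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.
\bibitem{Park} Park, J. (2017). Testing homogeneity of proportions from sparse binomial data with a large number of groups. arXiv:1712.03317. Theorem and equation numbers refer to this version.
\bibitem{PG} Park, J. and Gauran, I. I. (2018). Testing the homogeneity of risk differences with sparse count data. arXiv:1803.05544.
\end{thebibliography}

\end{document}
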